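# A Short Proof of FDR Control for Conformal Risk Screening under Right-Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Sesia and Svetnik (2025a): the Benjamini–Hochberg procedure, applied to censoring-weighted conformal p-values, controls the false discovery rate asymptotically. The original proof matches the entire rejection set with that of an oracle, which requires uniform concentration, a density calculation, and a stability lemma. Ours treats one patient at a time, using the usual leave-one-out argument and a single application of Hoeffding's inequality. It also proves more. The density assumption on the scores is removed, and the condition $m^2\epsilon_n\to0$, which links the number of test patients to the calibration error, is relaxed to $m\epsilon_n\to0$.

## 1. Introduction

### 1.1 Background and Motivation

Risk screening uses a fitted survival model to flag patients who are likely, or unlikely, to experience an event before a given time. A natural measure of its reliability is the false discovery rate (FDR), the expected fraction of flagged patients whose outcome contradicts the flag. Controlling this quantity is harder when follow-up is incomplete, because the patients whose event times are recorded form a biased sample.

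Sesia and Svetnik (2025a) correct this bias by inverse probability of censoring weighting (IPCW; Robins and Rotnitzky, 1992). They compute a weighted conformal p-value for each of $m$ test patients and apply the BH procedure (Benjamini and Hochberg, 1995). Their main result, Theorem 3, states that the FDR is asymptotically at most the nominal level. This is the guarantee behind their *conformal survival bands*.

Their proof has four stages. A Vapnik–Chervonenkis bound, Hoeffding's inequality, and two ratio decompositions show that the p-values are uniformly close to oracle p-values. A change of variables bounds the density of the oracle p-values. A stability lemma then shows that BH makes identical decisions on both vectors with high probability. Finally, a leave-one-out argument bounds the FDR of the oracle.

### 1.2 Preview of Our Contributions

We apply the leave-one-out argument directly to the p-values that are actually computed. The first three stages then reduce to a tail bound for one sample mean, for three reasons.

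- **Only one rejection set appears.** There is no need for a stability lemma, or for a density bound that keeps p-values away from the BH thresholds.
- **Only one score matters at a time.** A patient's contribution to the FDR involves the calibration error only at that patient's own score, which is independent of the calibration data. A pointwise bound is therefore enough.
- **The ratio need not be estimated.** Once its denominator is cleared, the event that a p-value is too small says that a sum of i.i.d. variables with positive mean is negative.

The complete argument is in Appendix A.1. Its only external input is Hoeffding's inequality, and even Chebyshev's inequality would suffice for the original theorem.

### 1.3 Related Work

The leave-one-out analysis of BH goes back to Benjamini and Yekutieli (2001) and Ferreira and Zwinderman (2006). Jin and Candès (2023a) adapted it to random hypotheses about unobserved outcomes, and the use of monotone scores below is theirs. Under covariate shift, Jin and Candès (2023b, Theorem 2.5) proved asymptotic FDR control with weighted p-values. For fixed $m$, their proof also compares two rejection sets. Sesia and Svetnik (2025b) returned to censored data with a different p-value, normalized by the sample size rather than the total weight, and developed a doubly robust variant.

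The closest work in the conformal literature is that of Lim (2026), who also applies the leave-one-out argument directly, for covariate shift with known weights. Lim's Proposition 3 bounds the FDR by an expected maximum over the $m$ BH thresholds; see also Lei (2026, Lemma 4.1). That maximum is controlled by summing and integrating Bernstein tail bounds. The resulting excess FDR has order $\sqrt{m/n}$ with $n$ calibration points, which is a sharper rate than ours. Li and Zhang (2027, Section 4.2) study the limiting behavior of the individual leave-one-out terms in weighted outlier detection. These results concern covariate weights, whereas the weights here are estimated and depend on the outcome. Our argument also avoids any maximum over thresholds.

Two further ideas are borrowed. The first comes from empirical Bayes testing, where Ignatiadis and Sen (2023) use leave-one-out arguments with estimated p-values. In particular, the comparison with an oracle p-value at a slightly shifted threshold, made inside each leave-one-out term, appears in *Partially Bayes p-values for large-scale inference* (2025, Supplement D.6). The second is the classical device of clearing the denominator of a ratio, as in Fieller (1954). Our contribution is to show that these ideas replace almost all of the original proof while strengthening its conclusion.

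## 2. Methods

### 2.1 Problem Setup and Assumptions

Let $(X,T,C)$ denote the covariates, event time, and censoring time of a generic patient. For calibration patients $i=1,\dots,n$, the data are $X_i$, $\min(T_i,C_i)$, and $E_i:=\mathbb I\{T_i<C_i\}$. For test patients $n+1,\dots,n+m$, only the covariates are available.

A training set of size $N$ supplies an estimate $\hat S_C$ of $S_C(t'\mid x):=\mathbb P[C>t'\mid X=x]$ and a real-valued score function $\hat s(t';x)$. Expectations include the training data, so fixed models are a special case.

Fix a horizon $t>0$, on which the score may depend, and a level $\alpha\in(0,1)$. The random set of true null hypotheses is

$$
\mathcal H_0:=\begin{cases}\{j\in[m]:T_{n+j}\ge t\}&\text{for high-risk (left-tail) screening},\\ \{j\in[m]:T_{n+j}\le t\}&\text{for low-risk (right-tail) screening},\end{cases}
$$

where $[m]:=\{1,\dots,m\}$. We treat the two cases together.

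We use two measures of the error in the censoring model:

$$
b_N:=\mathbb E\left|\frac{S_C(T\mid X)}{\hat S_C(T\mid X)}-1\right|,\qquad
\Delta_N:=\left(\mathbb E\left[\left(\frac1{\hat S_C(T\mid X)}-\frac1{S_C(T\mid X)}\right)^2\right]\right)^{1/2}.
$$

Our assumptions are as follows. Section 2.4 compares them with the original ones.

- *(A1)* The triples $(X_i,T_i,C_i)$, $i\in[n+m]$, are i.i.d. copies of $(X,T,C)$, independent of the training set.
- *(A2)* $T$ and $C$ are independent given $X$.
- *(A3)* The map $t'\mapsto\hat s(t';x)$ is nondecreasing for left-tail screening and nonincreasing for right-tail screening.
- *(A4)* $\hat S_C(T\mid X)\ge\omega_{\min}$ almost surely, for a constant $\omega_{\min}\in(0,1]$.
- *(A5)* $\Delta_N\to0$ as $N\to\infty$.

### 2.2 Preliminaries: Review of Screening with IPCW Conformal p-Values

Write $V_i:=\hat s(T_i;X_i)$ and $W_i:=E_i/\hat S_C(T_i\mid X_i)$. The p-values of Sesia and Svetnik (2025a) are

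$$
p_j:=\hat\phi\big(\hat s(t;X_{n+j})\big),\qquad
\hat\phi(v):=\frac{1+\sum_{i=1}^nW_i\,\mathbb I\{V_i\ge v\}}{1+\sum_{i=1}^nW_i}.\tag{1}
$$

They can be computed because $W_i=0$ whenever $T_i$ is censored. If $j\in\mathcal H_0$, then (A3) gives $V_{n+j}\ge\hat s(t;X_{n+j})$ for either tail. Since $\hat\phi$ is nonincreasing,

$$
\hat\phi(V_{n+j})\le p_j\qquad\text{for all }j\in\mathcal H_0.\tag{2}
$$

The BH procedure flags the set $\mathcal R:=\{j:p_j\le\alpha K/m\}$, where

$$
K:=\max\big\{k\in\{0,\dots,m\}:\ \#\{j:p_j\le\alpha k/m\}\ge k\big\}.\tag{3}
$$

The maximality of $K$ gives $|\mathcal R|=K$, so the false discovery rate is

$$
\mathrm{FDR}_{m,n}:=\mathbb E\left[\frac{|\mathcal R\cap\mathcal H_0|}{K\vee1}\right].
$$

The upper endpoint of a conformal survival band is the BH-adjusted left-tail p-value, and the lower endpoint is one minus the BH-adjusted right-tail p-value. Thresholding these at $\alpha$ and $1-\alpha$, respectively, returns the corresponding set $\mathcal R$. Thus a bound on $\mathrm{FDR}_{m,n}$ is a guarantee for screening with the bands.

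### 2.3 Theoretical Guarantees

Our main result holds in finite samples. All proofs are in Appendix A.

**Theorem 1.** *Under (A1)–(A4), for either tail and all $m,n\ge1$,*

$$
\mathrm{FDR}_{m,n}\le\alpha+m\left(b_N+\frac1{\omega_{\min}}\sqrt{\frac{\log n}{2n}}+\frac1n\right).\tag{4}
$$

The original theorem is expressed through the quantity

$$
\epsilon_n:=\frac1{\omega_{\min}\pi}\left[\frac{2(\omega_{\min}+1)}n+8\sqrt{\frac{\log(2n/\delta)}n}\right]+2\Delta_N,
$$

where $\pi:=\mathbb P[T\le C]$ is assumed there to be positive. We allow any $\delta\in(0,1)$, possibly varying with $n$.

**Corollary 2 (Theorem 3 of Sesia and Svetnik, 2025a, strengthened).** *Under (A1)–(A5), for either tail, $\mathrm{FDR}_{m,n}\le\alpha+m\epsilon_n$. Moreover:*

1. *For fixed $m$, $\ \limsup_{N,n\to\infty}\mathrm{FDR}_{m,n}\le\alpha$.*
2. *If $m=m_n\to\infty$ and $m_n\epsilon_n\to0$, then $\limsup_{N,m,n\to\infty}\mathrm{FDR}_{m,n}\le\alpha$. This applies in particular when $m_n^2\epsilon_n\to0$.*

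When $m=1$, the FDR equals $\mathbb P[p_1\le\alpha,\ 1\in\mathcal H_0]$. The asymptotic validity of a single IPCW p-value, which is Theorem 2 of the same paper, therefore needs no separate proof.

### 2.4 Comparison with the Original Assumptions

The original theorem additionally requires $\hat s(t';X)$ to have a density, bounded above and away from zero, for every $t'>0$. Removing this condition has a practical consequence. The left-tail score recommended in that paper is $(1-\hat S_T(t'\mid x))\,\mathbb I\{t'\ge t\}$, where $\hat S_T$ is the fitted survival function. It vanishes for $t'<t$ and so has no density there, but it is covered by Theorem 1.

One point of notation also needs attention. The main text of that paper sets $\hat w=1/\hat S_C$ and $w^*=1/S_C$, assumes $\hat w\ge\omega_{\min}$, and defines $\Delta_N$ through $1/\hat w-1/w^*$. Its appendix instead uses $\hat w$ and $w^*$ in the role of the probabilities $\hat S_C$ and $S_C$. Our (A4) and (A5) are the conditions used in that appendix.

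Given (A4), either definition of $\Delta_N$ yields both limits in Corollary 2, as shown in Appendix A.2. However, the printed bound $\hat w\ge\omega_{\min}$ is no restriction, since $\hat w\ge1$. Appendix A.3 shows that the conclusion can fail if both conditions are taken as printed.

## 3. Discussion

FDR control under censoring does not require the selected patients to coincide with those of an oracle. It is enough that, at each fixed score, the weighted calibration data rarely underestimate the tail probability by much. Proving only this weaker property shortens the argument, accommodates ties, and saves a factor of $m$.

Some limitations remain. As in the original theorem, $t$ and $\alpha$ must be fixed in advance, and the fitted weights must be bounded. We also do not claim that the rate in (4) is optimal. The results of Lim (2026) for known weights suggest that a longer argument could improve the dependence of the sampling error on $m$.

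## Appendix A. Mathematical Proofs

### A.1 Proof of Theorem 1

We use the following form of Hoeffding's inequality (Hoeffding, 1963, Theorem 2). If $Y_1,\dots,Y_n$ are i.i.d., take values in an interval of length $L$, and have mean at least $\gamma\ge0$, then $\mathbb P[\sum_iY_i\le0]\le\exp(-2n\gamma^2/L^2)$.

**Proof.** Condition on the training data throughout, and define

$$
V:=\hat s(T;X),\qquad\phi(v):=\mathbb P[V\ge v],\qquad\rho:=\frac{S_C(T\mid X)}{\hat S_C(T\mid X)},
$$

$$
\gamma:=\frac1{\omega_{\min}}\sqrt{\frac{\log n}{2n}},\qquad\eta:=\mathbb E|\rho-1|+\gamma.
$$

**Step 1: The calibration error at one score.** We claim that, for each fixed $v\in\mathbb R$,

$$
\mathbb P\big[\hat\phi(v)<\phi(v)-\eta\big]\le\frac1n.\tag{5}
$$

Put $c:=\phi(v)-\eta$. The event is empty if $c\le0$, so suppose $0<c\le1$, and let

$$
Y_i:=W_i\big(\mathbb I\{V_i\ge v\}-c\big),\qquad i\in[n].
$$

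Clearing the denominator in (1) shows that $\hat\phi(v)<c$ implies $\sum_iY_i<c-1\le0$.

The $Y_i$ are i.i.d., and by (A4) they lie in $[-c/\omega_{\min},(1-c)/\omega_{\min}]$. By (A2), $\mathbb E[E_i\mid X_i,T_i]=S_C(T_i\mid X_i)$. Since $|\mathbb I\{V\ge v\}-c|\le1$, it follows that

$$
\mathbb E[Y_i]=\mathbb E\big[\rho\,(\mathbb I\{V\ge v\}-c)\big]\ge\phi(v)-c-\mathbb E|\rho-1|=\gamma.
$$

Hoeffding's inequality bounds the probability in (5) by $\exp(-2n\gamma^2\omega_{\min}^2)=1/n$.

**Step 2: The contribution of one patient.** Fix $j\in[m]$, and let $K_j\ge1$ be the value of (3) when $p_j$ is replaced by $0$. It depends only on the calibration data and the other test patients. By (A1), $V_{n+j}$ is therefore independent of $(K_j,\hat\phi)$.

If $j\in\mathcal R$, then $p_j\le\alpha K/m$, so the replacement changes none of the counts in (3) with $k\ge K$. Hence $K_j=K$. If also $j\in\mathcal H_0$, then (2) gives $\hat\phi(V_{n+j})\le\alpha K_j/m$. Consequently,

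$$
\frac{\mathbb I\{j\in\mathcal R\cap\mathcal H_0\}}{K\vee1}
\le\frac{\mathbb I\{\phi(V_{n+j})\le\alpha K_j/m+\eta\}}{K_j}
+\mathbb I\big\{\hat\phi(V_{n+j})<\phi(V_{n+j})-\eta\big\}.\tag{6}
$$

Conditioning on $V_{n+j}$ and applying (5), the second term has expectation at most $1/n$.

For the first term, note that $\mathbb P[\phi(V)\le u]\le u$ for all $u\ge0$. Indeed, the set $\{v:\phi(v)\le u\}$, if nonempty, is an increasing countable union of half-lines $[v,\infty)$, each of probability $\phi(v)\le u$. Conditioning on $K_j$, the first term thus has expectation at most

$$
\mathbb E\left[\frac{\alpha K_j/m+\eta}{K_j}\right]\le\frac\alpha m+\eta.
$$

**Conclusion.** Summing (6) over $j$ bounds the FDR, given the training data, by $\alpha+m(\eta+1/n)$. The average of $\eta$ over the training data is $b_N+\gamma$, which gives (4). ∎

**Remark.** Chebyshev's inequality may replace Hoeffding's in Step 1. With $\gamma:=(n\omega_{\min}^2)^{-1/3}$, it bounds the probability in (5) by $1/(n\omega_{\min}^2\gamma^2)=\gamma$, so that $\mathrm{FDR}_{m,n}\le\alpha+m(b_N+2\gamma)$. This already suffices for the original theorem, because $m^2\epsilon_n\to0$ forces $m^4/n\to0$.

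### A.2 Proof of Corollary 2

**Proof.** We may assume $\Delta_N<\infty$. Evaluating all functions at $(T\mid X)$, the bound $S_C\le1$ and the Cauchy–Schwarz inequality give

$$
b_N=\mathbb E\left[S_C\left|\frac1{\hat S_C}-\frac1{S_C}\right|\right]\le\Delta_N.
$$

The expression in parentheses in (4) therefore tends to zero as $N,n\to\infty$, which proves part 1. Since $\pi\le1$ and $\delta<1$, a term-by-term comparison shows that this expression is at most $\epsilon_n$. This proves $\mathrm{FDR}_{m,n}\le\alpha+m\epsilon_n$, and hence part 2. ∎

If $\Delta_N$ is instead defined as $(\mathbb E[(\hat S_C-S_C)^2])^{1/2}$, then (A4) gives $b_N\le\Delta_N/\omega_{\min}$. In that case $\mathrm{FDR}_{m,n}\le\alpha+m\epsilon_n/\omega_{\min}$, and both limits follow in the same way.

### A.3 Auxiliary Example: Interpreting the Condition on the Weights

This example supports the reading adopted in Section 2.4 and is not used in the proofs above.

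Let $X\sim\mathrm{Unif}(0,1)$ and $T,C\sim\mathrm{Exp}(1)$ be mutually independent, so that $\pi=1/2$. Take $\hat s(t';x):=x$, which satisfies (A3) and has constant density on $(0,1)$. Define

$$
\hat S_C(t'\mid x):=\begin{cases}e^{-2t'},&x\le1/N,\\ e^{-t'},&x>1/N.\end{cases}
$$

Then $\hat w=1/\hat S_C\ge1$ and $\mathbb E[(1/\hat w-1/w^*)^2]\le1/N$. Both printed conditions on the weights hold, although (A4) does not.

For fixed $N$, we have $\mathbb E[W_1]\ge N^{-1}\mathbb E[e^{T}]=\infty$, whereas $\mathbb E[W_1\mathbb I\{X_1\ge x\}]=1-x$ for $x\in(1/N,1)$. By the strong law of large numbers, $\hat\phi(x)\to0$ almost surely as $n\to\infty$, for each such $x$. For left-tail screening with $m=1$, Fatou's lemma then gives

$$
\liminf_{n\to\infty}\mathrm{FDR}_{1,n}\ge\mathbb P[X>1/N,\ T\ge t]=(1-1/N)\,e^{-t}.
$$

Hence $\limsup_{N,n\to\infty}\mathrm{FDR}_{1,n}\ge e^{-t}$, which exceeds $\alpha$ whenever $t<\log(1/\alpha)$.
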